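# What does it take to prove approximation rates and complexity blowup for LIF neurons?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fono, Boche, and Kutyniok established two main results on leaky integrate-and-fire (LIF) neurons. The first bounds the width and latency that a two-layer recurrent spiking network needs to approximate a function with bounded, uniformly continuous derivative. The second says that, if $P\neq NP$, the continuous-time LIF equations turn some polynomial-time input into a solution that is not polynomial-time computable. It rests on a criterion for this blowup in linear ODEs. We give short, self-contained proofs of both results and of the criterion, at full strength. For the first, a network with four kinds of neurons and one switching time replaces a five-phase construction. For the second, one substitution replaces a solution formula and an induction on the order. The substitution also covers constant-coefficient systems of any order with polynomial-time computable data and invertible leading coefficient: if $FP\neq\#P$, blowup occurs exactly when the transfer matrix has a pole.

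## 1 Introduction

Spiking neural networks (SNNs) are modeled in continuous time, but they are usually run on digital hardware in discrete steps. The paper *How to realize efficient Spiking Neural Networks?* by Fono, Boche, and Kutyniok, cited below as FBK, examines this transition from two sides. It quantifies how well recurrent discrete-time networks approximate differentiable functions, and it shows that accurate simulation of the continuous-time dynamics can be intractable.

Both proofs involve considerable bookkeeping. The network in FBK passes through five phases. It is steered by two clock neurons and two alarm neurons, and its grid cells compete with one another through a switch. The complexity result is first derived for first-order equations, by expanding a solution formula, and then lifted by induction on the order. The later treatment by Fono, Wedlich, Boche, and Kutyniok (2026) takes the same route.

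How much of this machinery do the theorems need? We show that most of it can be removed.

**Contributions** We reprove the approximation theorem of FBK (their Theorems 7 and 11) with the same widths and latency. A single number, formed from the spike counts at one moment, identifies the grid cell of the input. Threshold gates store this number, and the decoder recovers the affine piece of the cell by a telescoping sum. Neurons belonging to different cells never interact.

We also reprove their blowup theorems (Theorems 9 and 21 and Corollary 22). Instead of solving the equation, we write down an input together with its output, both as differential expressions in one hard function. The order and dimension of the equation play no role. We therefore obtain the criterion for all polynomial-time computable constant-coefficient systems with invertible leading coefficient, a case that Fono et al. (2026) left open. No lemma of FBK is used, and we include a proof of Friedman's theorem on the hardness of integration.

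## 2 Methods

**Continuous-time Model** Below threshold, the potential $u$ and the current $I$ of a LIF neuron with external input $I_e$ satisfy

$$\tau_m u'=-(u-u_{\rm rest})+I,\qquad \tau_s I'=-I+I_e, \tag{1}$$

with time constants $\tau_m,\tau_s>0$. As in FBK, we study (1) on $[0,1]$ without firing and reset.

**Discrete-time Model** We use the network model of FBK. Here $H$ is the Heaviside function, applied entrywise, with $H(0)=1$.

**Definition 1.** An *RLIF-SNN* $\Phi$ with $L$ layers of widths $n_1,\dots,n_L$ and latency $T$ has weight matrices $W^\ell,V^\ell$, biases $b^\ell$, initial potentials $u^\ell(0)$, and decay parameters $\alpha,\beta\in[0,1]$. On input $x$, set $S^0(t)=x$. Starting from $I^\ell(0)=S^\ell(0)=0$, layer $\ell\geq1$ evolves for $t=1,\dots,T$ by

$$\begin{aligned}
I^\ell(t)&=\alpha I^\ell(t-1)+W^\ell S^{\ell-1}(t)+V^\ell S^\ell(t-1),\\
p^\ell(t)&=\beta u^\ell(t-1)+I^\ell(t)+b^\ell,\\
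S^\ell(t)&=H(p^\ell(t)-\mathbf 1),\qquad u^\ell(t)=p^\ell(t)-S^\ell(t).
\end{aligned}$$

With decoder parameters $a\in\mathbb R^T$, $W^{L+1}$, and $b^{L+1}$, the network realizes

$$R(\Phi)(x)=\sum_{t=1}^T a_t\big(W^{L+1}S^L(t)+b^{L+1}\big).$$

**Complexity Theory** We work in the standard model of real computation (Ko 1991).

**Definition 2.** A number is *computable* if a Turing machine, given $N$, approximates it within $2^{-N}$. A function on $[0,1]$ is computable if a machine does the same for its value at $t$, using an oracle for dyadic approximations of $t$. If the running time is polynomial in $N$, the number or function is *polynomial-time computable*. We write $\mathbb C_p$ for these complex numbers and $\mathrm{Pol}$ for these functions. Vectors and matrices are treated entrywise.

**Definition 3.** An operator that preserves computability exhibits *complexity blowup* if it maps some input in $\mathrm{Pol}$ to an output outside $\mathrm{Pol}$. A function $y$ on $[0,1]$ is *$\#P$-hard* if every function in $\#P$ can be computed in polynomial time from an oracle that, given a dyadic $t$ and $N$ in unary, returns $y(t)$ within $2^{-N}$.

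If $FP\neq\#P$, no $\#P$-hard function lies in $\mathrm{Pol}$. Recall that $P\neq NP$ implies $FP\neq\#P$.

## 3 Results

**Approximation rates in the RLIF-SNN model** For a modulus of uniform continuity $\omega$, put $\omega^\dagger(\xi)=\inf\{r\geq0:\omega(r)>\xi\}$.

**Theorem 4** (FBK, Theorem 7). *Let $C\subset\mathbb R^n$ be an open cube of side length $D$. Let $f\in\mathcal C^1(C,\mathbb R^m)$ satisfy $M:=\sup_C\|df\|_2<\infty$, and let $\omega$ be a modulus of uniform continuity of $df$. For $\varepsilon=\mu+\nu$ with $\mu,\nu>0$, set*

$$K=\min_{\substack{\xi,\theta>0\\ \xi\theta=\mu}}\left\lceil\frac{\sqrt n\,D}{2\min(\omega^\dagger(\xi),\theta)}\right\rceil,\qquad T_r=\max\left\{2,\left\lceil\frac{\sqrt n\,DM}{K\nu}\right\rceil\right\}.$$

*Then some RLIF-SNN $\Phi$ with $L=2$, $T=(K+1)T_r+2$, $n_1=n+1$, and $n_2=K^n(n+1)+3$ satisfies $\sup_C\|R(\Phi)-f\|_2\leq\varepsilon$.*

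**Remark 5.** Theorem 8 in Appendix A also covers the more general domains of FBK, Theorem 11. It shows that the three extra neurons are unnecessary and that any latency $T>K$ with $T\geq\sqrt n\,DM/(2\nu)$ suffices.

**Complexity blowup of the LIF neuron**

**Theorem 6** (FBK, Theorem 9). *If $P\neq NP$, or merely $FP\neq\#P$, then the model (1) on $[0,1]$ with polynomial-time computable coefficients and initial values exhibits complexity blowup. In fact, there is a smooth real input $I_e\in\mathrm{Pol}$ for which neither $I$ nor $u$ lies in $\mathrm{Pol}$.*

**Remark 7.** The general statement behind this is Theorem 11. It concerns systems $P(\frac{d}{dt})y=Q(\frac{d}{dt})x$ with polynomial-time computable data and invertible leading coefficient. If $FP\neq\#P$, such a system exhibits blowup exactly when $P^{-1}Q$ is not a polynomial. For a single equation this is the criterion $P\nmid Q$ of FBK, Theorem 21.

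## 4 Discussion

**Related work** Nguyen et al. (2025) obtained approximation rates for discrete-time networks without recurrent connections. From FBK we keep the piecewise Taylor approximation evaluated at a rounded input, the encoding of coordinates by spike counts, and the use of a timing neuron. What changes is the way a cell is selected. Ordering finitely many points by a linear functional and reading a table through nested thresholds is a classical device for memorization in threshold networks (Baum 1988; Huang and Huang 1991; Sartori and Antsaklis 1991). We apply it to spike counts.

Lemma 13, including its proof by bump functions, is due to Friedman (1984); see also Ko (1991). Boche and Pohl (2021) used it to treat first-order ODEs, and their result already contains the scalar equation for $I$ in (1). Multiplying Friedman's integrand by an exponential is also the starting point in FBK. Expressing input and output through one auxiliary function is the image representation of linear systems theory (Polderman and Willems 1998). Our contribution is to combine the two. For systems, FBK and Fono et al. (2026) treat first order under a commutativity assumption. Those papers also assert $\#P$-completeness of the solution. The blowup theorems need only hardness, which is what we prove.

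**Conclusion** In the approximation theorem, recurrent connections have just two tasks: they let a gate remember that it has fired, and they let it silence $n$ other neurons. In the blowup theorem, a single pole of the transfer matrix makes the equation perform an integration. We do not address the optimality of the approximation rates, or systems with a singular leading coefficient.

## References

Baum, E. B. 1988. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4(3): 193–215.

Boche, H.; and Pohl, V. 2021. Complexity Blowup in Simulating Analog Linear Time-Invariant Systems on Digital Computers. *IEEE Transactions on Signal Processing*, 69: 5005–5020.

Fono, A.; Boche, H.; and Kutyniok, G. (FBK). How to realize efficient Spiking Neural Networks?

Fono, A.; Wedlich, N.; Boche, H.; and Kutyniok, G. 2026. Complexity Theory meets Ordinary Differential Equations. *arXiv:2604.09790*.

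Friedman, H. 1984. The computational complexity of maximization and integration. *Advances in Mathematics*, 53(1): 80–98.

Huang, S.-C.; and Huang, Y.-F. 1991. Bounds on the Number of Hidden Neurons in Multilayer Perceptrons. *IEEE Transactions on Neural Networks*, 2(1).

Ko, K.-I. 1991. *Complexity Theory of Real Functions*. Birkhäuser.

Nguyen, D. A.; Araya, E.; Fono, A.; and Kutyniok, G. 2025. Time to Spike? Understanding the Representational Power of Spiking Neural Networks in Discrete Time. In *International Conference on Machine Learning*. arXiv:2505.18023.

Polderman, J. W.; and Willems, J. C. 1998. *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer.

Sartori, M. A.; and Antsaklis, P. J. 1991. A simple method to derive bounds on the size and to train multilayer neural networks. *IEEE Transactions on Neural Networks*, 2(4).

Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3): 410–421.

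## A Proofs

### Proof of Theorem 4

**Outline** We realize exactly any cellwise affine function of the rounded input, and then insert Taylor polynomials. This gives the following more general statement, in which $U^o$ denotes the interior of $U$.

**Theorem 8.** *Let $f:U\to\mathbb R^m$ be continuous on $U\subset\mathbb R^n$ and continuously differentiable on $U^o$, where $\|df\|_2\leq M$ and $df$ has modulus of uniform continuity $\omega$. Let $C=x^0+[0,D)^n$, $\Omega\subset C\cap U$, and $\rho\in(0,\infty]$. Suppose that every point of $C^o$ at distance less than $\rho$ from $\Omega$ lies in $U^o$. Let $\xi,\theta>0$, and let $1\leq K<T$ be integers with*

$$h:=\frac{\sqrt n\,D}{2K}\leq\min\left(\omega^\dagger(\xi),\theta,\frac\rho2\right).$$

*Then some RLIF-SNN $\Phi$ with $L=2$, latency $T$, $n_1=n+1$, and $n_2=(n+1)K^n$ satisfies*

$$\sup_\Omega\|R(\Phi)-f\|_2\leq\xi\theta+\frac{\sqrt n\,DM}{2T}.$$

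To deduce Theorem 4, let $U=\Omega$ be the open cube, take $\rho=\infty$, and choose $\xi,\theta$ attaining the minimum in the definition of $K$. The latency $T=(K+1)T_r+2$ exceeds $KT_r\geq\max(K,\sqrt n\,DM/\nu)$, so the error is at most $\mu+\nu/2$. Three unconnected neurons bring the width to the stated value. Theorem 11 of FBK follows in the same way, with its given $\rho$.

**Definition and Notation** We take $\alpha=0$ and $\beta=1$. In each step, a neuron then adds its *input* (bias plus weighted incoming signals) to its potential. If the result is at least $1$, it fires and subtracts $1$. We denote a neuron and its spike train by the same letter. Floors of vectors are taken entrywise.

**Auxiliary Result**

**Lemma 9.** *Let $1\leq K<T$ be integers, and let $\phi_q:\mathbb R^n\to\mathbb R^m$ be affine for each $q\in\{0,\dots,K-1\}^n$. Then some two-layer RLIF-SNN with latency $T$ and widths $n+1$ and $(n+1)K^n$ satisfies*

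$$R(\Phi)(z)=\phi_{\lfloor Kz\rfloor}(\lfloor Tz\rfloor)\qquad\text{for all }z\in[0,1)^n.$$

*Proof.* Put $w=(1,K,\dots,K^{n-1})$ and $\Lambda=\sum_i w_i$. The map $q\mapsto w\cdot q$ numbers the cells $0,\dots,K^n-1$, and the cell of $z$ has number $J=w\cdot\lfloor Kz\rfloor$. For $1\leq i\leq n$ and $0\leq j<K^n$, use the following neurons.

| Layer | Neuron | Initial potential | Input at step $t$ |
|---|---|---|---|
| 1 | counter $s_i$ | $0$ | $z_i$ |
| 1 | timer $A$ | $-K$ | $1$ |
| 2 | gate $G_j$ | $-j$ | $w\cdot s(t)-\Lambda A(t)+(\Lambda+1)G_j(t-1)$ |
| 2 | relay $Y_{j,i}$ | $0$ | $s_i(t)-G_j(t-1)$ |

*First layer.* The potential of a counter lies in $[0,1)$ after every step, so $s(1)+\dots+s(t)=\lfloor tz\rfloor$. The timer fires exactly at the steps $t>K$.

*Gates.* Up to and including its first spike, the value that $G_j$ compares with the threshold is

$$-j+w\cdot\lfloor tz\rfloor-\Lambda\max(t-K,0).$$

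Since $0\leq w\cdot s(t)\leq\Lambda$, this expression attains its maximum $J-j$ at $t=K$. Hence $G_j$ never fires if $j\geq J$, and it fires by step $K$ if $j<J$. After a spike its potential is nonnegative and its next input is at least $1$, so it fires at every later step.

*Relays.* If $j\geq J$, the relay $Y_{j,i}$ receives only $s_i(t)$ and copies it. If $j<J$, its input is nonpositive for $t>K$. Its potential is nonpositive after every step, because all its inputs are integers not exceeding $1$. It is therefore silent for $t>K$. Writing $Y_j=(Y_{j,i})_i$, we have for all $t>K$

$$1-G_j(t)=\mathbb 1_{j\geq J},\qquad Y_j(t)=\mathbb 1_{j\geq J}\,s(t). \tag{2}$$

*Decoder.* For $j=w\cdot q$, write the affine map $s\mapsto\phi_q(q+(T-K)s)$ as $B_js+d_j$. Set $B_{K^n}=0$ and $d_{K^n}=0$. Choose $W^3$ and $b^3$ so that

$$W^3S^2(t)+b^3=\sum_{j=0}^{K^n-1}\Big[(B_j-B_{j+1})Y_j(t)+(d_j-d_{j+1})(1-G_j(t))\Big].$$

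By (2), this sum telescopes to $B_Js(t)+d_J$ for $t>K$. Take $a_t=0$ for $t\leq K$ and $a_t=1/(T-K)$ otherwise. Affine maps commute with averaging, so with $q=\lfloor Kz\rfloor$,

$$R(\Phi)(z)=\phi_q\Big(q+\sum_{t=K+1}^Ts(t)\Big)=\phi_q(\lfloor Tz\rfloor).\qquad\square$$

**Proof of Theorem 8** Divide $C$ into the cells $C_q=x^0+\frac DK(q+[0,1)^n)$, with centers $c_q$ and diameter $2h\leq\rho$. If $C_q$ meets $\Omega$, its interior lies in $U^o$, and we put $f_q(x)=f(c_q)+df(c_q)(x-c_q)$. Otherwise put $f_q=0$.

Let $x\in\Omega\cap C_q$. All points of the segment $[c_q,x)$ are interior to $C_q$ and at distance less than $h\leq\omega^\dagger(\xi)$ from $c_q$. Thus $\|df-df(c_q)\|_2\leq\xi$ on this segment, and the mean value inequality gives $\|f(x)-f_q(x)\|_2\leq\xi h\leq\xi\theta$.

Apply Lemma 9 with $\phi_q(k)=f_q\big(x^0+\frac DT(k+\frac12\mathbf 1)\big)$, absorbing the substitution $z=(x-x^0)/D$ into $W^1$ and $b^1$. The network outputs $f_q(\hat x)$ for a point $\hat x$ with $\|\hat x-x\|_\infty\leq D/(2T)$. Since $f_q$ is $M$-Lipschitz, this adds an error of at most $\sqrt n\,DM/(2T)$. $\square$

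### Proof of Theorem 6

**Outline** We construct a hard function $g$ all of whose derivatives are easy. If the transfer matrix has a pole $\lambda$, we build an input and its output from $e^{\lambda t}g$. The undifferentiated $g$ cancels in the input and survives in the output.

**Definition and Notation** Write $\partial=d/dt$. In this part, $m$ and $n$ denote orders of differentiation.

**Definition 10.** A *polynomial-time computable system* is an equation

$$P(\partial)y=Q(\partial)x\quad\text{on }[0,1] \tag{3}$$

together with initial values $y(0),\dots,y^{(m-1)}(0)\in\mathbb C_p^d$. Here $P\in\mathbb C_p^{d\times d}[X]$ has degree $m\geq1$ and an invertible leading coefficient, and $Q\in\mathbb C_p^{d\times d'}[X]$ has degree $n$. As in FBK, the inputs $x$ are of class $\mathcal C^{n+1}$. We write $\mathcal Tx$ for the solution and call $Z=P^{-1}Q$ the *transfer matrix*.

**Main Result**

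**Theorem 11.** *Consider a polynomial-time computable system.*

1. *If $Z$ is a polynomial, then $\mathcal Tx\in\mathrm{Pol}$ for every $x\in\mathrm{Pol}\cap\mathcal C^{n+1}$.*
2. *Otherwise, $\mathcal Tx$ is $\#P$-hard for some $x\in\mathrm{Pol}\cap\mathcal C^\infty$.*

*Hence, if $FP\neq\#P$, the system exhibits complexity blowup if and only if $Z$ is not a polynomial. For $d=d'=1$, this means $P\nmid Q$.*

**Corollary 12.** *If $FP\neq\#P$, a polynomial-time computable system $A_1y'+A_0y=\sum_jB_jx^{(j)}$ exhibits complexity blowup if and only if $F:=\sum_jA^jA_1^{-1}B_j\neq0$, where $A=-A_1^{-1}A_0$.*

*Proof.* We have $Z=(X-A)^{-1}\sum_jX^jA_1^{-1}B_j$, and $X-A$ divides $X^j-A^j$. So $Z$ is a polynomial plus $(X-A)^{-1}F$. The last term vanishes at infinity, so it is a polynomial only if $F=0$. $\square$

If $A$ commutes with every $A_1^{-1}B_j$, then $A_1F=\sum_jB_jA^j$, and we recover FBK, Corollary 22.

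**Auxiliary Results** We use three elementary closure properties (see Ko 1991) and recall why they hold.

- **(F1)** The field $\mathbb C_p$ is algebraically closed. A root of a polynomial is a simple root of that polynomial or of one of its derivatives. Newton's iteration from a fixed nearby starting point therefore computes it in polynomial time.
- **(F2)** $\mathrm{Pol}$ is a $\mathbb C_p$-algebra. It contains the entries of $e^{tA}$ for every square matrix $A$ over $\mathbb C_p$, since $O(N)$ terms of the power series give accuracy $2^{-N}$.
- **(F3)** If $x\in\mathrm{Pol}\cap\mathcal C^{r+1}$, then $x',\dots,x^{(r)}\in\mathrm{Pol}$. For a $\mathcal C^2$ function, a difference quotient with step $2^{-N}$ has error $O(2^{-N})$, and we iterate this.

The argument for (F3) also applies to computable functions. Variation of constants and Riemann sums then show that $\mathcal T$ preserves computability, as Definition 3 requires.

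**Lemma 13** (Friedman 1984). *There is a real $\#P$-hard function $g\in\mathcal C^\infty([0,1])$ with $g^{(r)}(0)=0$ for all $r\geq0$ and $g^{(r)}\in\mathrm{Pol}$ for all $r\geq1$.*

*Proof.* Let

$$\eta(s)=\frac{e^{-1/s}}{e^{-1/s}+e^{-1/(1-s)}}$$

be the usual smooth step from $\eta(0)=0$ to $\eta(1)=1$. Its derivatives vanish at both endpoints. It lies in $\mathrm{Pol}$: the denominator is at least $e^{-2}$, and $e^{-1/s}$ is either below $2^{-N}$ or given to that accuracy by $O(N)$ terms of the exponential series. By (F3), $\eta'\in\mathrm{Pol}$.

For $k$-bit strings $a,b$, let $\sigma(a,b)=1$ if $a$ encodes a Boolean formula in at most $k$ variables that $b$ satisfies, and let $\sigma(a,b)=0$ otherwise. Computing $\sum_b\sigma(a,b)$ from $a$ is $\#P$-hard (Valiant 1979). Read $a,b$ as integers and put $t_{a,b}=2^{-k}+a4^{-k}+b8^{-k}$. As $k\geq1$, $a$, and $b$ vary, the intervals $[t_{a,b},t_{a,b}+8^{-k}]$ tile $(0,1]$. On such an interval define

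$$\varphi(t)=2^{-k^2}\sigma(a,b)\,\eta'\big(8^k(t-t_{a,b})\big),$$

and set $\varphi(0)=0$. On this interval $\varphi^{(r)}=O_r(2^{-k^2+3rk})$, which tends to $0$ as $k\to\infty$. So $\varphi$ is smooth on $[0,1]$, and all its derivatives vanish at $0$.

Since $\varphi$ is Lipschitz, accuracy $2^{-N}$ requires only its value at a dyadic $t$ with $N+O(1)$ bits. These bits reveal $k$, $a$, and $b$, and it remains to evaluate $\sigma$ and $\eta'$ once. Thus $\varphi\in\mathrm{Pol}$, and by (F3) so are all its derivatives.

Finally, $g(t)=\int_0^t\varphi$ satisfies

$$g(t_{a,0}+4^{-k})-g(t_{a,0})=2^{-k^2-3k}\sum_b\sigma(a,b).$$

Two values of $g$, each with accuracy $2^{-k^2-3k-3}$, therefore determine the count. $\square$

**Proof of Theorem 11** It suffices to study any one solution $y_*$ of (3) whose initial values lie in $\mathbb C_p$. Indeed, $\mathcal Tx-y_*$ solves the homogeneous equation. It is therefore a block of $e^{tA}c$, where $A$ is the companion matrix of $P$ and $c$ is a vector over $\mathbb C_p$, and it lies in $\mathrm{Pol}$ by (F2). Note also that the entries of $Z$ are rational functions over $\mathbb C_p$.

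*Part 1.* Take $y_*=Z(\partial)x$, which solves (3) because $PZ=Q$. As $\deg Z\leq n-m$, the functions $y_*,\dots,y_*^{(m)}$ are linear combinations of $x,\dots,x^{(n)}$. They lie in $\mathrm{Pol}$ by (F3), and in particular their values at $0$ lie in $\mathbb C_p$.

*Part 2.* Write $Z=\tilde Z/\chi$, where $\chi\in\mathbb C_p[X]$ is the least common denominator of the entries. Since $\chi$ is not constant, it has a root $\lambda\in\mathbb C_p$ by (F1). By minimality of $\chi$, we have $\tilde Z(\lambda)\neq0$, so $\tilde Z(\lambda)\mathbf e\neq0$ for some coordinate vector $\mathbf e$. With $g$ from Lemma 13, set

$$v=e^{\lambda t}g\,\mathbf e,\qquad x=\chi(\partial)v,\qquad y_*=\tilde Z(\partial)v.$$

These functions are smooth, and they satisfy (3) because $P\tilde Z=Q\chi$. All initial values of $y_*$ are zero.

Every derivative of $g$ of positive order lies in $\mathrm{Pol}$. By the product rule, every scalar or matrix polynomial $E$ over $\mathbb C_p$ therefore satisfies

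$$E(\partial)v-e^{\lambda t}g\,E(\lambda)\mathbf e\in\mathrm{Pol}.$$

For $E=\chi$, this says that $x\in\mathrm{Pol}$. For $E=\tilde Z$, it says that some coordinate of $y_*$, and hence of $\mathcal Tx$, equals $\kappa e^{\lambda t}g+\gamma$ with $\kappa\in\mathbb C_p\setminus\{0\}$ and $\gamma\in\mathrm{Pol}$. Subtracting $\gamma$ and multiplying by $\kappa^{-1}e^{-\lambda t}$ recovers $g$ in polynomial time. So $\mathcal Tx$ is $\#P$-hard. $\square$

**Proof of Theorem 6** For the second equation in (1), the substitution above reads

$$I_e=\tau_se^{-t/\tau_s}g',\qquad I=e^{-t/\tau_s}\big(I(0)+g\big).$$

The input $I_e$ is real, smooth, and in $\mathrm{Pol}$. The current $I$ is $\#P$-hard, so $I\notin\mathrm{Pol}$. If the smooth function $u$ were in $\mathrm{Pol}$, then (F3) would give $I=\tau_mu'+u-u_{\rm rest}\in\mathrm{Pol}$. Hence $u\notin\mathrm{Pol}$ as well. $\square$
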